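# Cross-Validation Intervals for the Amount of Smoothing Are Valid at Almost Every Sample Size for Every Nonlinear Curve of Bounded Variation

Claude

*Autonomous unpublished manuscript*

Nychka (1991) proposed reporting a confidence interval for the smoothing parameter that minimizes the average squared error of a cubic spline. He conjectured the necessary normal limit for curves with four derivatives and natural boundary behavior. This article proves the conjecture and shows that, at almost every sample size, no derivatives are needed. Suppose that the design follows a positive continuous density, the errors are iid with three moments and unknown variance, and the curve is any nonlinear function of bounded variation. Outside a set of sample sizes of density zero, generalized cross-validation is asymptotically normal about the loss-optimal parameter, and two intervals, one explicit and one simulated, have asymptotically exact coverage. The excess total squared error due to cross-validation is approximately a multiple of a $\chi^2_1$ variable. The logarithmic average of this multiple over the retained sample sizes is asymptotically at most $11/3$ error variances, and at most $22/15$ if the curve has a square-integrable second derivative. A finite-sample version holds at all but a small set of noise levels, uniformly over mean vectors, under two restrictions on the optimal fit. The exceptional sample sizes cannot be removed in general: for one curve, the explicit interval has limiting coverage at most $1/2$ along a subsequence, whatever its nominal level.

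KEY WORDS: Asymptotic normality; Bandwidth selection; Generalized cross-validation; Maximal inequality; Smoothing splines.

## 1. INTRODUCTION AND OVERVIEW

Consider observations

$$Y_k=f(t_k)+e_k,\qquad 1\le k\le n, \tag{1.1}$$

where the errors are independent with mean zero and variance $\sigma^2$. Let $\hat f_\lambda$ be the cubic smoothing spline, and let $\hat\lambda_0$ minimize its average squared error,

$$\mathrm{ASE}(\lambda)=\frac1n\sum_{k=1}^n[\hat f_\lambda(t_k)-f(t_k)]^2 .$$

Generalized cross-validation (Craven and Wahba 1979) provides an estimate $\hat\lambda$ of this random target. Because the estimate is highly variable, Nychka (1991) recommended displaying the splines at both ends of a confidence interval for $\hat\lambda_0$.

The theory behind such an interval has an awkward feature. Cross-validation is used because the smoothness of $f$ is unknown, but its distribution is derived by assuming enough smoothness to expand the bias. In Nychka's conjecture, $f$ has four derivatives, and its second and third derivatives vanish at both endpoints. Even a parabola is excluded.

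The expansion is needed to show that the expected ASE, as a function of $\ln\lambda$, has one well-separated minimum with adequate curvature. The starting point of this article is that the same property holds for *every* $f$ at most noise levels. The optimal $\ln\lambda$ is a monotone function of $\ln\sigma^2$, and its slope is inversely proportional to the curvature. A monotone function with limited range cannot often be steep. Increasing $n$ acts much like decreasing $\sigma^2$, so the conclusion can be transferred to sample sizes.

This leads to normal limits and valid intervals, at almost every sample size, for curves with kinks, jumps, or roughness that changes from one scale to another. The optimal $\lambda$ need not follow any power of $n$. The same slope also governs the error lost by using $\hat\lambda$ in place of $\hat\lambda_0$, and integrating it gives numerical bounds on the average cost of cross-validation.

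Earlier work is of two kinds. The first gives distributions under conditions on $f$. Härdle, Hall, and Marron (1988) obtained the normal limit for kernel estimates of a smooth curve. Hall and Johnstone (1992) found information bounds and efficient selectors for smooth curves, for splines as well as kernels. Girard (1998, 2010) studied randomized cross-validation and used the spread of its minimizers to assess accuracy. Kou (2004) and Krivobokova (2013) analyzed spline selectors relative to nonrandom targets.

The second kind allows a general $f$ but gives no limit distribution. Li (1986) showed that $\mathrm{ASE}(\hat\lambda)/\mathrm{ASE}(\hat\lambda_0)\to1$. For normal errors and Mallows's criterion, Kneip (1994) bounded the excess total squared error by a term of the order of the square root of the optimal total risk. Bellec and Yang (2020) reduced the excess risk to a multiple of $\sigma^2$ by averaging smoothers instead of selecting one. Rohde and Dümbgen (2013) constructed conservative confidence sets for the best of a sequence of nested Gaussian models.

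The present results have the precision of the first kind and nearly the generality of the second, at the price of an exceptional set. The principle that a generic linear perturbation makes a minimum nondegenerate is familiar in optimization (Spingarn and Rockafellar 1979). Here the noise level supplies the perturbation, and a quantitative version is required.

Section 2 reviews the spline, Section 3 defines the intervals, and Section 4 states the theorems. Section 5 establishes the curvature property, Section 6 derives the normal approximation from it, and Section 7 passes from noise levels to sample sizes. The Appendix gives the counterexample.

## 2. THE SMOOTHING SPLINE AND ITS ERROR CURVES

Two assumptions are in force throughout.

*Assumption 1.* The design satisfies $G(t_k)=(k-1)/(n-1)$, where the distribution function $G$ has a continuous, strictly positive density $g$ on $[0,1]$.

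*Assumption 2.* The errors are iid with mean zero, variance $\sigma^2>0$, and $E|e_1/\sigma|^3\le m_3<\infty$.

The spline minimizes $n^{-1}\sum[Y_k-h(t_k)]^2+\lambda\int h''^2$ over $h\in W_2^2[0,1]$. Its fitted values are $A\mathbf Y$, where $A=(I+\lambda K)^{-1}$ and

$$\mathbf u^TK\mathbf u=n\min\Big\{\int h''^2:\ h(t_k)=u_k\text{ for all }k\Big\}.$$

Put

$$B=I-A,\qquad W=AB,\qquad \rho=\ln\lambda,\qquad d=\lambda^{-1/4}.$$

A prime on a function of the smoothing parameter denotes a derivative in $\rho$. Thus $A'=-W$. The smoothing parameter is sought in $[n^{-3},1]$, so that $\rho\in\mathcal I_n=[-3\ln n,0]$ and $1\le d\le n^{3/4}$. The letters $c$ and $C$ denote positive constants, $|\cdot|$ is the Euclidean norm, and $n$ is always taken sufficiently large.

With $\mathbf f=(f(t_k))$, define

$$L=n\,\mathrm{ASE}=|A\mathbf Y-\mathbf f|^2,\qquad U=nV=\frac{|B\mathbf Y|^2}{(1-\operatorname{tr}A/n)^2},$$

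$$R=EL=b+\sigma^2v,\qquad b=|B\mathbf f|^2,\qquad v=\operatorname{tr}A^2 .$$

Here $V$ is the generalized cross-validation function. Let $\hat\rho_0$, $\hat\rho$, and $\rho_0$ minimize $L$, $U$, and $R$ on $\mathcal I_n$, with ties broken measurably. Write $\lambda_0$, $d_0$, $R_0$, and $R_0''$ for values at $\rho_0$.

*Lemma 2.1.* Uniformly on $\mathcal I_n$,

$$\max_kA_{kk}\le Cd/n,\qquad \operatorname{tr}W^2\ge cd. \tag{2.1}$$

*Proof.* We have $A_{kk}=\max_{\mathbf u}u_k^2/\mathbf u^T(I+\lambda K)\mathbf u$. Take a subinterval of $[0,1]$ of length $1/d$ containing $t_k$. On it, any $h\in W_2^2$ is within $d^{-3/2}(\int h''^2)^{1/2}$ of a line $\ell$. The design spacings are of order $1/n$, so $\ell(t_k)^2$ is at most $Cd/n$ times the sum of $\ell(t_j)^2$ over this subinterval. Therefore

$$h(t_k)^2\le \frac{Cd}{n}\Big[\sum_jh(t_j)^2+n\lambda\int h''^2\Big],$$

which gives the first bound. The eigenvalues of $K$ satisfy $c\nu^4\le\gamma_\nu\le C\nu^4$ for $3\le\nu\le n$ (Utreras 1988). Those with $3d\le\nu\le5d$ give the second bound. ∎

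Differentiation gives

$$b'=2\mathbf f^TAB^2\mathbf f\ge2|W\mathbf f|^2,\qquad v'=-2\operatorname{tr}A^2B. \tag{2.2}$$

By (2.1), each of $\operatorname{tr}A$, $v$, $|v'|$, and $\operatorname{tr}W^2$ is of exact order $d$. Further differentiation in (2.2) only multiplies the matrices by polynomials in $A$. Hence $w=b'+\sigma^2|v'|$ satisfies

$$w\le2R,\qquad |w'|\le Cw,\qquad |R^{(j)}|\le C_jw\quad(j\ge1). \tag{2.3}$$

At an interior minimum, $b'=\sigma^2|v'|$. It follows that, for any $f$,

$$w\asymp\sigma^2d_0\quad\text{and}\quad R\le CR_0\qquad\text{when }|\rho-\rho_0|\le1. \tag{2.4}$$

## 3. TWO CONFIDENCE INTERVALS FOR $\hat\lambda_0$

Define

$$s^2=\sigma^2|W\mathbf f|^2+2\sigma^4\operatorname{tr}W^2\quad\text{at }\rho_0,\qquad
\hat s^2=\hat\sigma^2|W\mathbf Y|^2+\hat\sigma^4\operatorname{tr}W^2\quad\text{at }\hat\rho,$$

where $\hat\sigma^2=V(\hat\rho)$. For fixed $\rho$ and known $\sigma$, the second expression is the second-order Stein estimate of the first (Bellec and Zhang 2021). The standardized and studentized errors are

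$$T_0=\frac{R_0''}{2s}(\hat\rho-\hat\rho_0),\qquad T=\frac{U''(\hat\rho)}{2\hat s}(\hat\rho-\hat\rho_0),$$

with any convention when a denominator vanishes. The first interval for $\hat\rho_0$ is

$$\hat\rho\pm z_{\alpha/2}\,\frac{2\hat s}{|U''(\hat\rho)|}, \tag{3.1}$$

where $z_{\alpha/2}$ is the upper $\alpha/2$ normal point. This has the form of Nychka's asymptotic interval. His variance estimate, which is calibrated to curves with four derivatives, has been replaced by one based on $\hat s$.

The second interval requires no derivatives. Draw independent $N(\mathbf 0,I)$ vectors $\mathbf z_1,\mathbf z_2$, and let $\rho^*$ minimize

$$U^*(\rho)=U(\rho)+2\hat\sigma\,\mathbf z_1^TA(\mathbf Y+\hat\sigma\mathbf z_2) \tag{3.2}$$

on $\mathcal I_n$. The *simulation interval* runs from the $\alpha/2$ quantile to the $1-\alpha/2$ quantile of $\rho^*$, given the data. In the eigenbasis of $K$, each evaluation of (3.2) takes $O(n)$ operations. Randomizing the criterion follows the idea of Girard (2010). It differs from Nychka's method of simulating data from the fitted curve, about which no claim is made here.

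Two more quantities will be needed:

$$\kappa_n=\frac{\sigma^2|v'(\rho_0)|}{R_0''},\qquad p_n=\frac{2s^2}{\sigma^2R_0''}. \tag{3.3}$$

At a unique nondegenerate interior minimum, $\kappa_n=\partial\rho_0/\partial\ln\sigma^2$. Since $s^2\asymp\sigma^4d_0$, the standard error $2s/R_0''$ is of order $\kappa_n/\sqrt{d_0}$. The number $p_n$ will measure the cost of cross-validation in units of $\sigma^2$, the cost of fitting one unnecessary regression parameter.

## 4. ASYMPTOTIC PROPERTIES OF THE INTERVALS

Let $\mathcal D_n$ be the largest of the following errors:

1. the Kolmogorov distances of $T_0$ and $T$ from $N(0,1)$;
2. the Kolmogorov distance of $n[\mathrm{ASE}(\hat\lambda)-\mathrm{ASE}(\hat\lambda_0)]/(\sigma^2p_n)$ from $\chi_1^2$;
3. the supremum over $\alpha$ of the absolute coverage error of the simulation interval.

The coverage of (3.1) is then within $2\mathcal D_n$ of $1-\alpha$, apart from the event $\hat s=0$, whose probability obeys the same bounds as $\mathcal D_n$ below.

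*Theorem 4.1.* Fix $0<\delta<1/3$. There are $C$ and $n_0$, depending only on $\delta$, $G$, and $m_3$, with the following property. For every $n\ge n_0$ and every $\mathbf f\in\mathbb R^n$ there is a set $\mathcal E\subset(0,\infty)$, not depending on the error distribution, with

$$\int_{\mathcal E}\frac{d\sigma}\sigma\le Cn^{-\delta/40},$$

such that $\mathcal D_n\le Cn^{-\delta/40}$ whenever $\sigma\notin\mathcal E$ and

$$d_0\ge n^\delta,\qquad R_0/n\le\sigma^2n^{-1/3-\delta}. \tag{4.1}$$

The first restriction in (4.1) says that the optimal fit has many degrees of freedom. The second keeps the bias of the fit from distorting the variance estimate implicit in $V$. The exponent $\delta/40$ has not been optimized.

The proof uses the spline only through (2.1). It therefore applies to any smoother $(I+\lambda K)^{-1}$, with $K$ symmetric and nonnegative definite, that satisfies (2.1) on $1\le d\le n^{3/4}$ when $d$ is some fixed negative power of $\lambda$.

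A function has *bounded $q$-variation* if $\sum|f(x_{j+1})-f(x_j)|^q$ is bounded over all partitions of $[0,1]$. Bounded variation implies this for $q=2$, and Brownian paths have it for every $q>2$.

*Theorem 4.2.* Fix $\sigma$. Let $f$ have bounded $q$-variation for some $2\le q<9/4$, and suppose that it is not equal almost everywhere to a line. There are $\gamma>0$ and a set $\mathcal N$ of integers, not depending on the error distribution, such that the following hold.

(a) Only $O(N^{1-\gamma})$ of the integers $n\le N$ lie outside $\mathcal N$.

(b) $\mathcal D_n=O(n^{-\gamma})$ for $n\in\mathcal N$.

(c) If $f\in W_2^4[0,1]$ and $f''$ and $f'''$ vanish at 0 and 1, then $\mathcal N$ contains all large $n$.

(d) Suppose that $Ee_1^4<\infty$. Let $\mathcal U_n=\partial(V-\mathrm{ASE})/\partial\lambda$ at $\lambda_0$, and let $\eta^2=\operatorname{var}\mathcal U_n$. With subscripts denoting derivatives in $\lambda$, we have along $\mathcal N$

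$$V_\lambda(\hat\lambda_0)-\mathcal U_n=o_p(\eta),\qquad \mathcal U_n/\eta\xrightarrow{d}N(0,1),\qquad V_{\lambda\lambda}(\lambda)/V_{\lambda\lambda}(\hat\lambda)\xrightarrow{p}1,$$

the last uniformly for $\lambda$ between $\hat\lambda$ and $\hat\lambda_0$.

Parts (c) and (d) prove the relations conjectured in Nychka (1991, eqs. 3.1–3.3). He searched over a smaller range of $\lambda$. This makes no difference as long as the range contains $[\lambda_0/2,2\lambda_0]$.

The scale $2s/R_0''$ depends on the errors only through $\sigma$. Part (b) therefore also shows that, along $\mathcal N$, normal errors reproduce the distribution of $\hat\rho-\hat\rho_0$ under any error law with three moments. This accounts for the insensitivity that Nychka observed with $t_6$ errors, which his eighth-moment assumption excluded.

*Theorem 4.3.* The set $\mathcal N$ in Theorem 4.2 can be chosen so that also

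$$\limsup_{N\to\infty}\frac1{\ln N}\sum_{n\in\mathcal N,\ n\le N}\frac{p_n}{n}\le\frac{22q}{3(q+2)}.$$

The bound is $11/3$ for $f$ of bounded variation. If $f\in W_2^2[0,1]$, it may be replaced by $22/15$.

This theorem concerns the scale of the approximating $\chi^2_1$ distribution. It does not assert convergence of moments.

*Theorem 4.4.* Let the errors be $N(0,1)$. There are a nonlinear $f\in W_2^2[0,1]$ and a sequence of sample sizes along which, for every $\alpha\in(0,1)$, the upper limit of the coverage of (3.1) is at most $1/2$.

## 5. CURVATURE AT MOST NOISE LEVELS

Put $\Delta(\rho)=\min(|\rho-\rho_0|,1)$. For $H\ge1$, call the curve $R=b+\sigma^2v$ *$H$-regular* if

$$R(\rho)-R_0\ge H^{-1}\sigma^2\max(d,d_0)\,\Delta(\rho)^2\qquad\text{for all }\rho. \tag{5.1}$$

This rules out both a flat minimum and a distant competitor.

*Lemma 5.1.* On a compact interval $\mathcal I$, let $b$ be continuous and let $v$ be continuously differentiable with $-v'\asymp d$. Let $\rho(x)$ be the largest minimizer of $b+e^xv$. For $M\ge1$, call $x$ *$M$-stable* if

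$$|\rho(y)-\rho(x)|\le M|y-x|\qquad\text{whenever }|y-x|\le1.$$

Then $\rho(\cdot)$ is nondecreasing, and the unstable points lie in a set of measure at most $C|\mathcal I|/M$. If $x$ is stable, then $b+e^xv$ is $CM$-regular, with $\sigma^2=e^x$. The constants do not depend on $b$.

*Proof.* Adding the two optimality inequalities at $x<y$ gives

$$(e^y-e^x)[v(\rho(y))-v(\rho(x))]\le0.$$

Thus $\rho(\cdot)$ is nondecreasing, and its Stieltjes measure has mass at most $|\mathcal I|$. At an unstable point, the centered Hardy–Littlewood maximal function of this measure exceeds $M/2$. The weak-type maximal inequality gives the bound on the unstable points.

Now let $x$ be stable, and put $\rho_0=\rho(x)$ and $R=b+e^xv$. Given $\rho\neq\rho_0$, take

$$y=x+\operatorname{sgn}(\rho-\rho_0)\frac{\Delta(\rho)}{2M},\qquad \rho_1=\rho(y).$$

Then $\rho_1$ lies between $\rho_0$ and $\rho$, within $\Delta(\rho)/2$ of $\rho_0$. Since $\rho_1$ is optimal at $y$,

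$$R(\rho)-R_0\ge R(\rho)-R(\rho_1)\ge|e^y-e^x|\,|v(\rho)-v(\rho_1)|.$$

The first factor is at least $ce^x\Delta(\rho)/M$. The interval between $\rho_1$ and $\rho$ has length at least $\Delta(\rho)/2$. On its leftmost piece of that length, $|v'|\ge c\max(d(\rho),d_0)$. The second factor is therefore at least $c\Delta(\rho)\max(d(\rho),d_0)$. ∎

## 6. THE DISTRIBUTION OF THE SMOOTHING PARAMETER

*Proposition 6.1.* Suppose that (4.1) holds with $0<\delta<1/3$ and that $R$ is $H$-regular, where $\ln n\le H\le n^{\delta/20}$. Then $\mathcal D_n\le CH^{-1/2}$, with $C$ depending only on $\delta$, $G$, and $m_3$.

Theorem 4.1 follows at once. Take $H=n^{\delta/20}$, and apply Lemma 5.1 on $\mathcal I_n$ with $M=H/C$. The excluded values of $\ln\sigma^2$ have measure at most $CH^{-1}\ln n$.

*Proof of Proposition 6.1.* Rescale so that $\sigma=1$. By (4.1), $H^{20}\le d_0\le Cn^{2/3-\delta}$. In particular, $J=[\rho_0-1,\rho_0+1]$ lies inside $\mathcal I_n$. We will discard finitely many events, each of probability $O(1/H)$.

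*Step 1: Moment bounds.* For a symmetric matrix $\Omega$ and a vector $\mathbf x$,

$$E|\mathbf e^T\Omega\mathbf e-\operatorname{tr}\Omega+\mathbf x^T\mathbf e|\le C\Big[(\operatorname{tr}\Omega^2)^{1/2}+|\mathbf x|+n^{2/3}\max_k|\Omega_{kk}|\Big]. \tag{6.1}$$

The linear and off-diagonal terms are bounded through their variances. For the diagonal, use the inequality $E|\sum X_k|^{3/2}\le2\sum E|X_k|^{3/2}$ for independent centered variables (von Bahr and Esseen 1965).

With $\mu=(1-\operatorname{tr}A/n)^{-2}$, direct expansion gives

$$L=R+Q_L,\qquad U=n+R+Q_U+\Theta, \tag{6.2}$$

where

$$Q_L=\mathbf e^TA^2\mathbf e-\operatorname{tr}A^2-2\mathbf e^TW\mathbf f,\qquad
Q_U=\mathbf e^TB^2\mathbf e-\operatorname{tr}B^2+2\mathbf e^TB^2\mathbf f,$$

$$\Theta=(\mu-1)(R+Q_U)-\mu(\operatorname{tr}A)^2/n.$$

Every derivative of a polynomial in $A$ has the form $\Omega=WP(A)$ for a polynomial $P$. Such a matrix satisfies $\operatorname{tr}\Omega^2\le Cd$, $|\Omega_{kk}|\le CA_{kk}$, and $|\Omega\mathbf f|^2\le Cb'$. Hence

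$$E|Q_L^{(j)}|+E|Q_U^{(j)}|\le C(\sqrt w+dn^{-1/3}),\qquad 1\le j\le3.$$

Also, $\mu-1$ and its derivatives are $O(d/n)$, and $E|Q_U^{(j)}|\le C(\sqrt R+n^{2/3})$ for $0\le j\le3$. Using (2.3) and $d\le CR$, we obtain

$$E|\Theta^{(j)}|\le Cd(n^{-1/3}+R/n),\qquad 0\le j\le3. \tag{6.3}$$

Thus, for $F=L$ or $F=U$,

$$E|F^{(j)}-R^{(j)}|\le C\big[\sqrt w+d(n^{-1/3}+R/n)\big],\qquad 1\le j\le3. \tag{6.4}$$

*Step 2: Locating the global minimizers.* The risk $R_0$ may be much larger than $d_0$, so errors must be compared with changes in the risk. Define

$$D(\rho)=d_0+\Big|\int_{\rho_0}^\rho w\Big|,\qquad
\Xi_F=\sup_{\rho\in\mathcal I_n}\frac{|(F-R)(\rho)-(F-R)(\rho_0)|}{D(\rho)}.$$

Since $b$ and $v$ are monotone, $D=d_0+|b-b(\rho_0)|+|v-v(\rho_0)|$. Therefore

$$c\max(d,d_0)\le D\le R-R_0+C\max(d,d_0),\qquad R\le R_0+D.$$

Together with (4.1), these bounds give

$$d(n^{-1/3}+R/n)\le Cn^{-1/4}D. \tag{6.5}$$

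Because $D$ increases away from $\rho_0$, we have $\Xi_F\le\int_{\mathcal I_n}|F'-R'|/D$. Moreover $\int w/D^2\le2/d_0$, so the Cauchy–Schwarz inequality gives $\int\sqrt w/D\le(6\ln n/d_0)^{1/2}$. By (6.4) and (6.5),

$$E\,\Xi_F\le Cn^{-\delta/2}\ln n. \tag{6.6}$$

Regularity has not yet been used. It now gives

$$D\Delta^2\le CH(R-R_0). \tag{6.7}$$

The right side of (6.6) is $O(H^{-9})$, so we may assume that $\Xi_F\le H^{-8}$. At any minimizer $\rho_F$ of $F$ we then have $R-R_0\le H^{-8}D$, and hence $\Delta^2\le CH^{-7}$. Thus

$$\rho_F\in J_0=[\rho_0-H^{-3},\rho_0+H^{-3}].$$

*Step 3: Linearization.* On $J$, the right side of (6.4) is $O(\sqrt{d_0})$, by (2.4) and (4.1). Since $\sup_J|X|\le|X(\rho_0)|+\int_J|X'|$ for any smooth $X$, we may assume that

$$\sup_J|F^{(j)}-R^{(j)}|\le H\sqrt{d_0},\qquad j=1,2. \tag{6.8}$$

Regularity gives $R_0''\ge2d_0/H$, and $|R'''|\le Cd_0$ on $J$. Consequently

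$$F''=R_0''[1+O(H^{-2})]\quad\text{on }J_0. \tag{6.9}$$

Since $F'(\rho_F)=0$ and $|F'(\rho_0)|\le H\sqrt{d_0}$, the mean value theorem yields

$$R_0''(\rho_F-\rho_0)=-F'(\rho_0)+O(\sqrt{d_0}/H). \tag{6.10}$$

Now use $B^2-A^2=I-2A$ and $B^2+W=B$ in (6.2). At $\rho_0$,

$$(U-L)'=2Z+\Theta',\qquad Z=\mathbf e^TW\mathbf e-\operatorname{tr}W+\mathbf e^TW\mathbf f. \tag{6.11}$$

By (6.3), $E|\Theta'(\rho_0)|\le C\sqrt{d_0}H^{-10}$. Subtracting the two versions of (6.10), and recalling that $s^2\asymp d_0$, we may assume that

$$T_0=-Z/s+O(1/H),\qquad |T_0|\le CH. \tag{6.12}$$

*Step 4: Normal approximation.* Two published bounds are used.

First, consider a multilinear polynomial of degree two and variance one in independent standardized variables with third absolute moments at most $m_3$. Suppose that, for each variable, the squared coefficients of the terms containing it sum to at most $\tau$. Then replacing the variables by standard normals changes the distribution function by at most $C(m_3)\tau^{1/16}$ (Mossel, O'Donnell, and Oleszkiewicz 2010, theorem 2.1).

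Second, a twice continuously differentiable function $X$ of a standard normal vector, with finite fourth moment, is within

$$C(E|\nabla X|^4)^{1/4}(E\|\nabla^2X\|_{\rm op}^4)^{1/4}/\operatorname{var}X$$

in total variation of the normal law with the same mean and variance (Chatterjee 2009, theorem 2.2).

The diagonal part of $Z$ has absolute mean at most $Cd_0n^{-1/3}\le CsH^{-10}$, for the given errors and for normal errors. The rest of $Z$ is multilinear, with variance $s^2-O(d_0^2/n)\asymp d_0$. Its squared coefficients involving $e_k$ sum to at most

$$4(W^2)_{kk}+(AB\mathbf f)_k^2\le A_{kk}(4+b)\le Cd_0R_0/n.$$

The first bound thus applies with $\tau=Cn^{-1/3}$, and contributes $Cn^{-1/48}\le C/H$.

For normal errors, $Z$ has variance $s^2$, gradient $W(2\mathbf e+\mathbf f)$, and Hessian $2W$. The second bound contributes $C/s$. Hence $Z/s$, and by (6.12) also $T_0$, is within $C/H$ of $N(0,1)$ in Kolmogorov distance.

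*Step 5: Studentization and excess error.* By (6.1)–(6.3), $E|U(\rho_0)-n|\le Cn^{2/3}$. By (6.8), $|U(\hat\rho)-U(\rho_0)|\le Cd_0$. We may therefore assume that

$$\hat\sigma^2=1+O(Hn^{-1/3})=1+O(H^{-2}).$$

The argument for (6.8) also lets us assume that $|W\mathbf Y|^2$ is within $H\sqrt{d_0}$ of its mean, $|W\mathbf f|^2+\operatorname{tr}W^2$, throughout $J$. Both terms of the mean have derivatives of order at most $d_0$. Since $\hat\rho\in J_0$, it follows that $\hat s^2=s^2[1+O(H^{-2})]$. With (6.9) and (6.12), this gives $T=T_0+O(1/H)$.

Taylor expansion of $L$ about its minimizer gives

$$L(\hat\rho)-L(\hat\rho_0)=\tfrac12R_0''(\hat\rho-\hat\rho_0)^2[1+O(H^{-2})]=p_nT_0^2[1+O(H^{-2})].$$

This controls the first two errors in $\mathcal D_n$.

*Step 6: The simulation interval.* On the event $\hat\sigma\le2$, the $j$th derivative of $U^*-U$ is bounded by $4|\mathbf z_1^TA^{(j)}\mathbf Y|+8|\mathbf z_1^TA^{(j)}\mathbf z_2|$. For $1\le j\le3$, this has mean at most $C\sqrt w$. Steps 2 and 3 therefore give (6.10) for $F=U^*$ as well. With $W$ evaluated at $\rho_0$,

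$$R_0''(\rho^*-\hat\rho)=2\hat\sigma\,\mathbf z_1^TW(\mathbf Y+\hat\sigma\mathbf z_2)+O(\sqrt{d_0}/H).$$

Given $\mathbf Y$ and $\mathbf z_2$, the leading term is exactly normal. The variable $|W(\mathbf Y+\mathbf z_2)|^2$ has mean $s^2$ and, by (6.1), mean absolute deviation $O(\sqrt{d_0})$. Thus, outside an event of joint probability $O(1/H)$,

$$R_0''(\rho^*-\hat\rho)/(2s)=\xi+O(1/H),$$

where $\xi$ is standard normal and independent of $\mathbf Y$.

By Markov's inequality, the conditional probability of the discarded event is at most $H^{-1/2}$, except for data of probability $O(H^{-1/2})$. For the remaining data, both $\Pr(\rho^*\le\hat\rho_0\mid\mathbf Y)$ and $\Pr(\rho^*<\hat\rho_0\mid\mathbf Y)$ equal $\Phi(-T_0)+O(H^{-1/2})$, where $\Phi$ is the standard normal distribution function. By Step 4, $\Phi(-T_0)$ is within $C/H$ of uniform in Kolmogorov distance. This gives the coverage bound. ∎

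## 7. FROM NOISE LEVELS TO SAMPLE SIZES

This section proves Theorems 4.2 and 4.3. Again take $\sigma=1$.

### 7.1 A Smoother That Does Not Depend on $n$

Let $\|\cdot\|$ denote the norm of $L^2(G)$. Let $\bar Ay$ minimize $\|y-h\|^2+\lambda\int h''^2$, and put $\bar B=I-\bar A$. Then $\bar A=(I+\lambda\bar K)^{-1}$, where $\bar Kh=h^{(4)}/g$ with natural boundary conditions. The null space of $\bar K$ consists of the lines, and its eigenvalues obey Weyl's law, $\bar\gamma_\nu\sim(\pi\nu/\int g^{1/4})^4$ (see Speckman 1985). Hence, for $j\ge1$ and $\lambda\to0$,

$$\operatorname{tr}\bar A^j\bar B^k\sim c_G\,d\int_0^\infty\frac{u^{4k}\,du}{(1+u^4)^{j+k}}.$$

Evaluating these beta integrals gives

$$\frac{\operatorname{tr}\bar A^2\bar B^2}{\operatorname{tr}\bar A^2\bar B}\to\frac5{12},\qquad
\frac{\operatorname{tr}\bar A^3}{\operatorname{tr}\bar A^2}\to\frac78. \tag{7.1}$$

Identify a vector with a step function on the cells $G^{-1}[(k-1)/n,k/n]$, the $k$th of which contains $t_k$. Extend $A$ by zero on the orthogonal complement of these step functions.

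*Lemma 7.1.* Uniformly on $\mathcal I_n$, $\|A-\bar A\|_{\rm op}\le Cd/n$. If the polynomial $P(a)$ is divisible by $a^2$, then $|\operatorname{tr}P(A)-\operatorname{tr}P(\bar A)|\le C_Pd^2/n$.

*Proof.* Give $W_2^2$ the squared norm $\|h\|^2+\lambda\int h''^2$. Let $S$ be its inclusion into $L^2(G)$, and let $S_nh$ be the step function with values $h(t_k)$. Then

$$\|S_nh-Sh\|^2\le Cn^{-2}\int h'^2\le C(d/n)^2\Big(\|h\|^2+\lambda\int h''^2\Big),$$

by the usual interpolation inequality for the first derivative. The normal equations give

$$\bar A=SS^*,\qquad A=S_n(I+S_n^*S_n-S^*S)^{-1}S_n^*.$$

Since $\|S\|_{\rm op}\le1$ and $d/n\to0$, the first claim follows. The ordered eigenvalues of $A$ and $\bar A$ thus differ by at most $Cd/n$. Summing $|P(a)-P(\bar a)|\le C(a+\bar a)|a-\bar a|$ over them proves the second. ∎

Define $\bar b=\|\bar Bf\|^2$ and $\bar v=\operatorname{tr}\bar A^2$. These satisfy the analogs of (2.2)–(2.4), and $-\bar v'\asymp d$. For $\lambda\le1$ we claim that

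$$\bar b\le Cd^{-2/q},\qquad \bar b'\ge c\lambda^2. \tag{7.2}$$

For the first bound, divide $[0,1]$ into $\lceil d\rceil$ equal cells, and let $o_j$ be the oscillation of $f$ on the $j$th. Join the values of $f$ at the cell endpoints by rescaled copies of a smooth monotone step. The resulting function $h$ has $|h-f|\le o_j$ and $|h''|\le Cd^2o_j$ on that cell. Thus

$$\bar b\le\|f-h\|^2+\lambda\int h''^2\le Cd^{-1}\sum o_j^2\le Cd^{-2/q},$$

by Hölder's inequality. For the second, let $f_\nu$ be the coefficients of $f$ in the eigenbasis. Then

$$\bar b'=2\sum\frac{\lambda^2\bar\gamma_\nu^2f_\nu^2}{(1+\lambda\bar\gamma_\nu)^3}\ge2\lambda^2\sum\frac{\bar\gamma_\nu^2f_\nu^2}{(1+\bar\gamma_\nu)^3},$$

and the last sum is positive because $f$ is not a line.

Let $\bar\rho(x)$ be the largest minimizer of $\bar b+e^x\bar v$ on $(-\infty,0]$. It is nondecreasing. For $x=-\ln n+O(1)$, put $\tilde R=n(\bar b+e^x\bar v)$, $\tilde\rho=\bar\rho(x)$, and $\tilde d=d(\tilde\rho)$. The second bound in (7.2) makes $\tilde R'$ positive for $d<cn^{1/9}$, and the first bounds the minimum value. Therefore

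$$cn^{1/9}\le\tilde d\le C\tilde R(\tilde\rho)\le Cn^{q/(q+2)}\le Cn^{9/17}. \tag{7.3}$$

If $f\in W_2^2$, then $\bar b\le\lambda\int f''^2$, and $q/(q+2)$ may be replaced by $1/5$.

### 7.2 The Set of Sample Sizes

Put

$$\epsilon=n^{4/9-1/q},\qquad\beta=\tfrac15\min(1/q-4/9,\ 1/50).$$

For $N$ a power of two and $N\le n<2N$, let $M=N^\beta$. Then $n^{-1/18}\le\epsilon\le M^{-5}$.

Include $n$ in $\mathcal N$ if the $M$-stable points of $\bar\rho$ occupy at least a fraction $1-1/\ln N$ of

$$\mathcal X_n=[-\ln(n+1),-\ln n],$$

omitting finitely many small $n$. By (7.3), the relevant values of $\bar\rho$ lie in $[-3\ln(2N),0]$, so Lemma 5.1 applies on that interval. Each $\mathcal X_n$ has length at least $1/(2N)$. Hence at most $CN(\ln N)^2/M$ integers in $[N,2N)$ are excluded. This proves Theorem 4.2(a) with $\gamma=\beta/2$.

*Lemma 7.2.* If $x\in\mathcal X_n$ is $M$-stable, then the actual risk $R$ is $CM$-regular and satisfies (4.1) with $\delta=1/10$. Moreover, $\kappa_n=[1+o(1)]\,\bar\rho'(x)$, uniformly in such $x$.

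*Proof.* The step function $\mathbf f$ is within $Cn^{-1/q}$ of $f$ in $L^2(G)$, by Hölder's inequality as above. By Lemma 7.1, $y=B\mathbf f$ and $\bar y=\bar Bf$ satisfy

$$\|y-\bar y\|\le\zeta:=C(n^{-1/q}+d/n). \tag{7.4}$$

Now $b'=2n\langle y,Ay\rangle$ and $\bar b'=2\langle\bar y,\bar A\bar y\rangle$. We have

$$|\langle y,(A-\bar A)y\rangle|\le C(d/n)(\bar b+\zeta^2),$$

$$|\langle y,\bar Ay\rangle-\langle\bar y,\bar A\bar y\rangle|\le\epsilon\langle\bar y,\bar A\bar y\rangle+2\zeta^2/\epsilon.$$

Also $n\zeta^2\le C\epsilon^2(n^{1/9}+d)$, because $d/n\le n^{-1/4}\le\epsilon^2$. Let $\tilde w$ and $\tilde D$ be the versions of $w$ and $D$ for $\tilde R$. Using the trace bound of Lemma 7.1 and $ne^x=1+O(1/n)$, we obtain

$$|b'-n\bar b'|+|v'-ne^x\bar v'|\le C\big[\epsilon(\tilde w+n^{1/9})+d\tilde R/n\big]. \tag{7.5}$$

Put $\Psi=R-\tilde R$. Integrate (7.5), using (7.3) and the analog of (6.5), to get

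$$|\Psi(\rho)-\Psi(\tilde\rho)|\le C\epsilon(\ln n)\tilde D(\rho).$$

By Lemma 5.1, $\tilde R$ is $CM$-regular. For $|\rho-\tilde\rho|\ge M^{-3/2}$, the analog of (6.7) gives $\tilde D\le CM^4[\tilde R-\tilde R(\tilde\rho)]$. Since $\epsilon M^4\ln n\to0$,

$$R(\rho)-R(\tilde\rho)\ge\tfrac12[\tilde R(\rho)-\tilde R(\tilde\rho)]\qquad\text{for }|\rho-\tilde\rho|\ge M^{-3/2}. \tag{7.6}$$

In particular, $|\rho_0-\tilde\rho|<M^{-3/2}$.

For $|\rho-\tilde\rho|\le1$, (7.5) and (2.3) give $|\Psi'|\le C\epsilon\tilde d$ and $|\Psi'''|\le C\tilde d$. Taylor's formula for $\Psi'$, with step $\sqrt\epsilon$, then gives $|\Psi''|\le C\sqrt\epsilon\,\tilde d$. Since $\tilde R''(\tilde\rho)\ge c\tilde d/M$ and $|\tilde R'''|\le C\tilde d$,

$$R''(\rho)=\tilde R''(\tilde\rho)[1+O(M^{-1/2})]\qquad\text{for }|\rho-\tilde\rho|\le M^{-3/2}. \tag{7.7}$$

Inside this neighborhood, (7.7) proves (5.1) with $H=CM$. Outside it, (7.6) does so, because $|\rho-\rho_0|\le2|\rho-\tilde\rho|$ there.

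Next, $d_0\sim\tilde d\ge cn^{1/9}$, and (7.3) and (7.4) give $R_0\le R(\tilde\rho)\le Cn^{9/17}$. This proves (4.1) with $\delta=1/10$.

Finally, $\bar\rho$ is continuous at the stable point $x$, and the minimum there is nondegenerate. The implicit function theorem gives $\bar\rho'(x)=ne^x|\bar v'(\tilde\rho)|/\tilde R''(\tilde\rho)$. Compare this with (3.3), using (7.5) and (7.7). ∎

### 7.3 Completion of the Proofs

*Proof of Theorem 4.2(b).* Apply Lemma 7.2 and Proposition 6.1 with $H=CM$. This is allowed because $\beta\le1/250<\delta/20$. ∎

*Proof of Theorem 4.2(c).* Under these conditions $\varphi=\bar Kf=f^{(4)}/g$ is a nonzero element of $L^2(G)$, and $\bar b'=2\lambda^2\langle\varphi,\bar A^3\varphi\rangle$. As $\lambda\to0$, dominated convergence and (7.1) give

$$(\ln\bar b')'=2-3\frac{\langle\varphi,\bar A^3\bar B\varphi\rangle}{\langle\varphi,\bar A^3\varphi\rangle}\to2,\qquad
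(\ln|\bar v'|)'=1-3\frac{\operatorname{tr}\bar A^2\bar B^2}{\operatorname{tr}\bar A^2\bar B}\to-\frac14.$$

The minimizer $\bar\rho(x)$ solves $\ln(\bar b'/|\bar v'|)=x$ and tends to $-\infty$ with $x$. Therefore $\bar\rho'(x)\to4/9$, and every sufficiently negative $x$ is stable. ∎

*Proof of Theorem 4.2(d).* By (6.11), $\mathcal U_n=(2Z+\Theta')/(n\lambda_0)$. With four moments, (6.1) and (6.3) also hold in root mean square, and $\operatorname{var}Z=s^2+O(d_0^2/n)$. Thus $\eta\sim2s/(n\lambda_0)$, and the normal limit follows from Step 4.

Since $L'(\hat\rho_0)=0$ with probability tending to one, $V_\lambda(\hat\lambda_0)=(U-L)'(\hat\rho_0)/(n\hat\lambda_0)$. By (6.8), $(U-L)'$ varies by $O(sH^{-2})$ on $J_0$, and $\hat\lambda_0/\lambda_0\to1$ in probability. This gives the first relation. On $J_0$, (6.8) and (6.9) also give

$$V_{\lambda\lambda}=\frac{U''-U'}{n\lambda^2}=[1+o(1)]\frac{R_0''}{n\lambda_0^2},$$

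which gives the last. ∎

*Proof of Theorem 4.3.* At $\rho_0$, (2.2) gives $|W\mathbf f|^2\le b'/2=|v'|/2$. By Lemma 7.1 and (7.1), $2\operatorname{tr}W^2=[5/6+o(1)]\,|v'|/2$. Hence, along $\mathcal N$,

$$p_n\le[11/6+o(1)]\,\kappa_n.$$

Integrate the last assertion of Lemma 7.2 over the stable points of $\mathcal X_n$, which have measure $[1+o(1)]/n$. Because $\bar\rho$ is nondecreasing,

$$\kappa_n/n\le[1+o(1)]\,[\bar\rho(-\ln n)-\bar\rho(-\ln(n+1))].$$

The increments on the right are nonnegative, and their sum over all $n\le N$ telescopes. By (7.3), it is at most $4q(q+2)^{-1}\ln N+O(1)$. For $f\in W_2^2$ it is at most $(4/5)\ln N+O(1)$. Multiplying by $11/6$ completes the proof. ∎

## APPENDIX: A CURVE WITH EXCEPTIONAL SAMPLE SIZES

This appendix proves Theorem 4.4. The risk is given two equally deep minima, and the loss and the cross-validation function tend to prefer different ones.

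*The curve.* Let $\phi_\nu$ be orthonormal eigenfunctions of $\bar K$. Put $\nu_j=3^{2^j}$ and $\Gamma_j=\bar\gamma_{\nu_j}$. For a large constant $\Lambda$, define

$$f=\sum_{j\ge0}\theta_j\phi_{\nu_j},\qquad\theta_j^2=(1+\Lambda)^j/\Gamma_j^2.$$

Then $\int f''^2=\sum\Gamma_j\theta_j^2<\infty$. At $\lambda=u/\Gamma_j$, as $j\to\infty$,

$$\bar b/\theta_j^2\to r(u)=\frac{u^2}\Lambda+\frac{u^2}{(1+u)^2},\qquad\bar v\sim c\,\Gamma_j^{1/4}u^{-1/4}.$$

These limits are locally uniform in $\ln u$. The derivatives converge too, since (2.3) bounds those of every order.

The derivative of $r(u)+\tau u^{-1/4}$ in $\ln u$ has the sign of $\psi(u)-\tau/8$, where $\psi(u)=u^{9/4}[\Lambda^{-1}+(1+u)^{-3}]$. Moreover,

$$\frac{d\ln\psi}{d\ln u}=\frac94-\frac{3u}{1+u}\cdot\frac{\Lambda}{\Lambda+(1+u)^3}.$$

The subtracted term is strictly log-concave in $\ln u$ and vanishes at both ends. For large $\Lambda$ it exceeds $9/4$ on $[4,\Lambda^{1/4}]$. Thus $\psi$ increases, decreases, and increases again, with just two critical points.

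As $\tau$ increases, the global minimizer moves from 0 to $\infty$ and must jump over the decreasing branch. At some $\tau_*$ there are therefore exactly two global minimizers, $u_1<4$ and $u_2>\Lambda^{1/4}$, both nondegenerate. The difference between the two local minimum values changes sign at $\tau_*$.

*The sample sizes.* By continuity, for large $j$ there is a real $m_j$ such that $m_j\bar b+\bar v$ has two equal local minima, at values of $u$ tending to $u_1$ and $u_2$. Take $n=\lfloor m_j\rfloor$ and $d_*=\Gamma_j^{1/4}$. Then $n\theta_j^2\asymp d_*$, so $d_*=n^{1/9+o(1)}$.

Since $f$ is Lipschitz, (7.4) holds with $\zeta=Cd/n$. With Lemma 7.1, this gives

$$R-(m_j\bar b+\bar v)=O(d_*^{3/2}n^{-1/2})=o(1),$$

locally uniformly in $\ln u$. By (2.3), the derivatives of $R/d_*$ converge to those of its limit. Thus $R$ has local minimizers $\rho_1<\rho_2$ with $R''\asymp d_*$ nearby and $R(\rho_2)-R(\rho_1)=o(1)$. Monotonicity of $b$ and $v$ excludes near-minimizers outside a compact range of $\ln u$.

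*The choice of minimum.* Condition (4.1) holds with $\delta=1/10$, and $D\le CR$. The bound (6.6), which does not require regularity, shows that $R(\hat\rho)/R_0$ and $R(\hat\rho_0)/R_0$ tend to one in probability. Each of $\hat\rho$ and $\hat\rho_0$ is therefore within $o_p(1)$ of $\rho_1$ or $\rho_2$.

By (6.4), the minimum of $F=L$ or $U$ near $\rho_i$ is $F(\rho_i)+O_p(1)$. As in Steps 3 and 5, the interval (3.1) has width $O_p(d_*^{-1/2})$. With probability tending to one, it can cover only if $L$ and $U$ choose the same minimum.

Write $[X]=X(\rho_2)-X(\rho_1)$. By (6.2) and (6.3), $[L]=[Q_L]+o(1)$ and $[U]=[Q_U]+o_p(1)$. Both $[Q_L]$ and $[Q_U]$ are centered, have variance of exact order $d_*$, and have bounded Hessians in $\mathbf e$. Apply the second bound in Step 4 to their linear combinations. Along a subsequence, the pair divided by $\sqrt{d_*}$ has a centered normal limit with positive variances. The covariance of the pair is

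$$2\operatorname{tr}([A^2][B^2])-4\mathbf f^T[W][B^2]\mathbf f.$$

Let $A_i=A(\rho_i)$. The eigenvalues of $[W]$ lie in $[-1/4,1/4]$, and $[B^2]$ is nonnegative definite. The second term, including its sign, is therefore at most

$$[b]=-[v]+o(1)\le\operatorname{tr}A_1^2+o(1).$$

For corresponding eigenvalues $a_1\ge a_2$ of $A_1$ and $A_2$,

$$(a_1^2-a_2^2)\{(1-a_2)^2-(1-a_1)^2\}\ge a_1^3-3a_2.$$

By (7.1) and Lemma 7.1, the covariance is consequently at most

$$\operatorname{tr}A_1^2-2\operatorname{tr}A_1^3+6\operatorname{tr}A_2+o(1)
\le\operatorname{tr}A_1^2\Big\{-\frac34+C(u_1/u_2)^{1/4}+o(1)\Big\},$$

where $C$ does not depend on $\Lambda$. This is negative for large $\Lambda$.

Two centered jointly normal variables with negative correlation have the same sign with probability less than $1/2$. The limiting probability that $L$ and $U$ choose the same minimum is thus at most $1/2$, and so is the upper limit of the coverage. ∎
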